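# The Price of Ignoring Reinforcement Signals under the α-Value Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In Heger's (1994) framework for risk in Reinforcement Learning, a policy may use the time and all past states and actions, but the random costs already incurred are not among its arguments. This is harmless for the expected value and minimax criteria. We ask what is lost under his α-value criterion, which minimizes a quantile of the return.

Consider any finite Markov decision process with bounded nonnegative costs in which some policy that sees the costs exceeds a budget $r>0$ with probability at most $\alpha$. For every $\rho>1$ we construct a policy that never sees a cost and whose return reaches $\rho r$ with probability at most $(\Theta+2+\ln\frac1\alpha)\,\alpha^{1/\Theta}$. Here $\Theta\le 1+\log_2\frac{\rho}{\rho-1}$ depends on $\rho$ alone. A game of St. Petersburg type shows that the exponent is best possible when $\rho$ is an integer or has the form $2^k/(2^k-1)$, and that $\Theta$ can never be lowered by more than $1/2$. If past states and actions are withheld as well, Dynamic Programming attains $2\alpha^{1-1/\rho}$, and this exponent is best possible for every $\rho$. If the time is also withheld, no guarantee of this kind exists.

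## 1 INTRODUCTION

An agent in *Reinforcement Learning* observes states and receives reinforcement signals. The signals are indispensable while it learns. This paper concerns their use afterwards, when the world is known and the agent only has to act.

Our model is the *Markov decision process* (MDP) of Heger (1994). There is a finite set $S$ of states, and each state $i$ has a finite nonempty set $A(i)$ of actions. Immediate costs lie in a countable, bounded set $C$ of nonnegative numbers. Time is divided into *episodes* $t=0,1,\dots$, each consisting of one transition. If the agent performs action $a$ in state $i$, the successor state is $j$ with probability $P_S(i,a,j)$. The immediate cost is then $c$ with probability $P_C(i,a,j,c)$. Thus the states and actions do not in general determine the costs.

We write $I_t$ for the starting state of episode $t$ and $C_t$ for its cost. A state $I_0=i_0$ and a discount factor $\gamma\in(0,1)$ are given. Let

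$$X_t:=\gamma^tC_t,\qquad R_T:=\sum_{t<T}X_t,\qquad R:=\sum_{t=0}^\infty X_t .$$

$R$ is the *return*. A superscript indicates the policy where necessary.

Heger's most general policies choose actions, possibly at random, from the time and the states and actions so far. We call them *signal-blind*. By a *policy* without qualification we mean a rule that may also use the past costs. We determine how much risk a signal-blind agent may have to accept, by bounds that involve neither the size of the MDP nor its discount factor.

## 2 PROBLEMS OF SIGNAL-BLIND POLICIES

### 2.1 THE α-VALUE

The *α-value* of a policy $\pi$ is

$$\hat m_\alpha(\pi):=\sup\{r: P(R^\pi>r)>\alpha\}.$$

It is also known as the value-at-risk. We have $\hat m_\alpha(\pi)\le r$ if and only if $P(R^\pi>r)\le\alpha$, and we call $r$ the *budget*.

The case $\alpha=0$ is the minimax criterion. Under this criterion and under the criterion of expectation, past costs merely add a constant to what remains to be optimized, and stationary policies suffice. For $\alpha>0$, the best action may depend on how much of the budget is left.

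### 2.2 A GAME OF ST. PETERSBURG TYPE

Every undiscounted task with a finite horizon is a special case of our model. To see this, attach the time to the state, multiply the costs of episode $t$ by $\gamma^{-t}$, and end in a cost-free absorbing state. We describe examples 1 and 2 in undiscounted form.

**Example 1.** Fix integers $k\ge0$ and $m\ge1$ and a probability $p\in(0,1)$. Let

$$s_j:=2^j(1+1/m)\quad(0\le j\le k),\qquad y:=s_k .$$

The game has two phases.

- In the first phase the agent may draw up to $m$ *small lotteries*, one after another. Each costs $1/m$ with probability $p^{1/m}$ and nothing otherwise. The agent may leave for the second phase at any time. If it has drawn all $m$, it may instead end the game for a fee of $y-1$.
- In the second phase it draws the lotteries $0,1,\dots,k$ in this order. Lottery $j$ costs $s_j$ with probability $p$ and nothing otherwise. After lottery $j$ the agent may end the game for a fee of $y-s_j$. After lottery $k$ it must do so.

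State transitions are deterministic, so the actions of a signal-blind agent are independent of the outcomes. If it stops in the first phase, it loses all small lotteries with probability $p$ and then pays $y$ in total. If it stops after lottery $j$, it loses that lottery with probability $p$ and then pays at least $y$. Hence

$$P(R^\pi\ge y)\ge p\quad\text{for every signal-blind }\pi. \tag{1}$$

Now let $\sigma$ draw small lotteries until it loses one. If it loses none, it stops and pays $y-1$. Otherwise it enters the second phase, having paid $1/m=s_0-1$, and continues as long as it loses. Before lottery $j$ it has then paid $s_j-1$. If this lottery costs nothing, it stops with a total of $(s_j-1)+(y-s_j)=y-1$. Hence

$$P(R^\sigma>y-1)\le m\,p^{\,k+1+1/m}. \tag{2}$$

For instance, take $m=1$, $k=8$ and $p=1/2$. The stakes are $1,2,4,\dots,512$. Policy $\sigma$ pays 511 except with probability $2^{-10}$, whereas every signal-blind policy pays at least 512 with probability at least $1/2$.

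No useful general comparison is therefore possible at equal budgets. However, the budget in this game must double each time the risk is reduced by another factor $p$. This suggests that a slightly larger budget may compensate for the missing signals. We will see that it does, and that doubling is the worst case.

## 3 CLASSES OF POLICIES

We compare three classes with the class of all policies. Random action selection is allowed in each.

- A *stationary* policy uses the current state.
- A *Markov* policy uses the current state and the time.
- A *signal-blind* policy also uses the past states and actions.

Fix $\gamma$, a class $\Pi$ and a factor $\rho>1$. We call $\kappa\ge0$ *attainable* if there is a constant $K$ such that, for every MDP, starting state, $r>0$ and $\alpha\in(0,1)$,

$$\exists\sigma:\ P(R^\sigma>r)\le\alpha\quad\Longrightarrow\quad\exists\pi\in\Pi:\ P(R^\pi\ge\rho r)\le K\alpha^\kappa .$$

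The *risk exponent* $\kappa_\Pi(\rho)$ is the supremum of the attainable numbers. It is nondecreasing in $\rho$.

Let $g$ be the function on $[1,\infty)$ that satisfies $g(2^k)=k$ for $k=0,1,\dots$ and is linear between these points. It is increasing and concave, with $g(2x)=g(x)+1$ and $g(x)\le\log_2x$. Define

$$\Theta(\rho):=1+g\Big(\frac{\rho}{\rho-1}\Big).$$

**Theorem 1** *Let $\gamma\in(0,1)$ and $\rho>1$.*

*(a) For signal-blind policies, $\Theta(\rho)-\frac12\le 1/\kappa_{\rm blind}(\rho)\le\Theta(\rho)$. If $\frac{\rho}{\rho-1}=2^k(1+\frac1m)$ with integers $k\ge0$ and $m\ge1$, then $\kappa_{\rm blind}(\rho)=1/\Theta(\rho)$.*

*(b) For Markov policies, $\kappa_{\rm Markov}(\rho)=1-1/\rho$.*

*(c) For stationary policies, $\kappa_{\rm stat}(\rho)=0$.*

Parts (b) and (c) are proved in section 4, and part (a) in section 5.

## 4 DYNAMIC PROGRAMMING FOR MARKOV POLICIES

### 4.1 THE VALUE FUNCTION

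Exponential utility is the usual source of risk-averse Markov policies, but by itself it gives no guarantee of the kind we seek. Suppose the agent chooses between a sure cost $\rho r$ and a lottery that costs $M>\rho r/\alpha$ with probability $\alpha$ and nothing otherwise. By Jensen's inequality, every convex, strictly increasing disutility prefers the sure cost. We therefore cut off the exponential inside the recursion.

Let $\lambda:=\ln(1/\alpha)/(\rho r)$. For a horizon $T$, put $w^T_T(i):=\alpha$ and, for $t<T$,

$$w^T_t(i):=\min_{a\in A(i)}\sum_{j,c}P_S(i,a,j)\,P_C(i,a,j,c)\,\min\big\{1,\ e^{\lambda\gamma^tc}\,w^T_{t+1}(j)\big\}. \tag{3}$$

All values lie in $[\alpha,1]$. The recursion is monotone and $w_T^{T+1}\ge w_T^T$, so $w_t^T$ increases with $T$ to a limit $w_t$. By monotone convergence, the limits also satisfy (3). A deterministic Markov policy is called *greedy* if it always selects a minimizing action in this limiting recursion.

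**Theorem 2** *Let $r>0$, $\alpha\in(0,1)$ and $\rho>1$. If some policy $\sigma$ satisfies $P(R^\sigma>r)\le\alpha$, then every greedy policy $\pi$ satisfies*

$$P(R^\pi\ge\rho r)\le w_0(i_0)\le2\,\alpha^{1-1/\rho}.$$

*Proof.* We begin with the second inequality. Fix $T$. Consider a history of $t\le T$ episodes that has positive probability under $\sigma$, ends in state $i$, and has $R_t\le r$. Let $q$ be the conditional probability of $R_T>r$ given this history. We show by backward induction that

$$w_t^T(i)\le e^{\lambda(r-R_t)}(\alpha+q). \tag{4}$$

This is clear for $t=T$. For $t<T$, extend the history by a possible triple $(a,j,c)$, and let $q'$ be the new conditional probability. Then

$$\min\{1,e^{\lambda\gamma^tc}w^T_{t+1}(j)\}\le e^{\lambda(r-R_t)}(\alpha+q').$$

If $R_t+\gamma^tc\le r$, this follows from the induction hypothesis. Otherwise $q'=1$, and the right side exceeds one. Average over $(a,j,c)$ under $\sigma$. The mean of $q'$ is $q$, and the mean of the left side is at least $w_t^T(i)$. This proves (4). Taking $t=0$ and $T\to\infty$ gives $w_0(i_0)\le2\alpha e^{\lambda r}=2\alpha^{1-1/\rho}$.

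For the first inequality, run $\pi$ and let $U_t:=\min\{1,\alpha e^{\lambda(R_T-R_t)}\}$. We claim that $\mathrm E(U_t\mid I_t)\le w_t(I_t)$ for all $t\le T$. For $t=T$ this says $\alpha\le w_T$. Since $X_t\ge0$,

$$U_t=\min\{1,e^{\lambda X_t}U_{t+1}\}.$$

The right side is concave and nondecreasing in $U_{t+1}$. Conditioning on $(I_t,X_t,I_{t+1})$ and using Jensen's inequality and the claim for $t+1$, we obtain

$$\mathrm E(U_t\mid I_t)\le \mathrm E\big(\min\{1,e^{\lambda X_t}w_{t+1}(I_{t+1})\}\mid I_t\big)=w_t(I_t).$$

Thus the claim holds, and $T\to\infty$ gives $\mathrm E\min\{1,\alpha e^{\lambda R}\}\le w_0(i_0)$. The minimum equals one whenever $R\ge\rho r$. ∎

No variable for the accumulated cost occurs in (3). With $v_t:=\lambda^{-1}\ln(w_t/\alpha)$, the recursion reads

$$v_t(i)=\min_{a\in A(i)}\ \frac1\lambda\ln \mathrm E\Big(e^{\lambda\min\{\rho r,\ X_t+v_{t+1}(I_{t+1})\}}\ \Big|\ i,a\Big).$$

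As $\alpha\to0$, this operator tends to Heger's minimax operator, written in discounted costs and cut off at $\rho r$.

### 4.2 AN EXAMPLE

The next example shows that no other way of choosing a Markov policy has a better exponent.

**Example 2.** Fix positive integers $n,m,N$ and $p\in(0,1)$, and let $\eta:=n/N$. A corridor has positions $0,\dots,Nm$. Position $jm$ is called checkpoint $j$. There are three actions.

- *Walk* is available before the last position. It moves one position ahead and costs 1 with probability $p$, otherwise nothing.
- *Gamble* is available before the last position. It ends the task and costs $n+m$ with probability $p^m$, otherwise nothing.
- *Stop* is available at checkpoint $j$ for $1\le j\le N$. It ends the task and costs $n-j\eta$.

Initially, $j$ is drawn uniformly from $\{0,\dots,N-1\}$, and the agent is carried to checkpoint $j$ at cost $j\eta$. Cost-free waiting states ensure that position $u$ can be occupied only at time $u+1$.

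Let $\sigma$ stop at once if it enters at a checkpoint $j\ge1$. Its total cost is then $n$. If it enters at checkpoint 0, it walks until it has paid $n$ or has reached the last position. At the last position it stops for free, and elsewhere it gambles. It can exceed $n$ only after $n$ costly steps and a lost gamble. Thus

$$P(R^\sigma>n)\le2^{Nm}p^{\,n+m}. \tag{5}$$

Now take any Markov policy $\pi$. At each position, mark an action that $\pi$ selects with probability at least $1/3$. Consider the first position whose marked action is not *walk*.

If that action is *gamble*, the agent may enter at checkpoint 0, follow the marks and lose the gamble, paying at least $n+m$.

If it is *stop* at checkpoint $j$, the agent may enter at checkpoint $j-1$, follow the marks and pay for all $m$ steps. Its total is then $(j-1)\eta+m+n-j\eta=n+m-\eta$.

In both cases,

$$P(R^\pi\ge n+m-\eta)\ge N^{-1}3^{-(Nm+1)}p^m. \tag{6}$$

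Choose $n,m$ with $(n+m)/n>\rho$, and then $N$ so large that $n+m-\eta\ge\rho n$. Letting $p\to0$ in (5) and (6) gives $\kappa_{\rm Markov}(\rho)\le m/(n+m)$. As $(n+m)/n$ decreases to $\rho$, this bound tends to $1-1/\rho$. Together with theorem 2, this proves theorem 1(b).

Random costs are not essential here. Each can be replaced by a random transition through an intermediate state that has one action and a fixed cost. Hence theorem 1(b) also holds for MDPs whose costs are determined by state and action.

### 4.3 STATIONARY POLICIES

**Example 3.** Choose an integer $h\ge1$ with $\gamma^{-h}\ge\rho$, and put $\tau_j:=2^jh$. The agent starts in $d_0$ and travels through states $d_1,\dots,d_N$. The passage from $d_{j-1}$ to $d_j$ is free and offers no choices. With probability $p$ it is quick and takes one episode. Otherwise it is slow and takes $\tau_j$ episodes. In $d_j$, for $j\ge1$, the agent may stop at the immediate cost $\gamma^{-\tau_j}$. In $d_N$ it must stop.

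Stopping in $d_j$ at time $t$ yields the return $\gamma^{t-\tau_j}$. If the last passage was slow, this is at most 1. If it was quick, then $t\le1+\sum_{l=1}^{j-1}\tau_l\le\tau_j-h$, and the return is at least $\rho$.

The Markov policy that stops as soon as $t\ge\tau_j$ exceeds the budget 1 with probability $p^N$. Under a stationary policy, the place of stopping is independent of the durations of the passages. Its return is therefore at least $\rho$ with probability $p$.

Letting $N\to\infty$ proves theorem 1(c). Note that $p$ may be arbitrarily close to one. The number of states and the largest cost grow with $N$.

## 5 SIMULATED REINFORCEMENT

We now turn an arbitrary policy $\sigma$ into a signal-blind one. The agent runs $\sigma$ on the true states but supplies it with invented costs.

### 5.1 NOTATION AND ALGORITHM

Assume $P(R^\sigma>r)\le\alpha$, and let

$$\Theta:=\Theta(\rho),\qquad\beta:=\alpha^{1/\Theta},\qquad\theta:=\ln(1/\beta),\qquad\delta:=(\rho-1)r .$$

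The simulated costs must be pessimistic enough that the true total rarely exceeds the simulated total by $\delta$. They must also be plausible enough that the guarantee of $\sigma$ still applies. We can afford a likelihood ratio of $\beta/\alpha=e^{\theta(\Theta-1)}$.

The algorithm in figure 1 maintains a safety margin $\psi_t$, initially $\delta$. High simulated costs enlarge the margin, and a larger margin allows less pessimism afterwards. The variable $D_t$ records how far the logarithm of the likelihood ratio lies below its running maximum.

---

1. Let $t:=0$, $\tilde R_0:=0$, $D_0:=0$ and $\psi_0:=\delta$.
2. Execute the action that $\sigma$ selects, given the true states and actions and the simulated costs. Observe the successor state. Let $\mu_t$ be the distribution of $X_t$ for this transition.
3. Let $\lambda_t:=\theta/\psi_t$ and
$$f_t(x):=\begin{cases}\exp\big(\min\{\lambda_t(x-b_t),\ \theta+D_t\}\big)&\text{if }\tilde R_t+x\le r,\\ 1&\text{otherwise,}\end{cases}$$
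where $b_t$ is the least nonnegative number for which $\sum_xf_t(x)\mu_t(x)=1$.
4. Draw $\tilde X_t$ with probabilities $f_t(x)\mu_t(x)$, and report the cost $\gamma^{-t}\tilde X_t$ to $\sigma$. Let $\tilde R_{t+1}:=\tilde R_t+\tilde X_t$ and $\xi_t:=\ln f_t(\tilde X_t)$.
5. Let
$$u_t:=\frac{\max\{0,\xi_t-D_t\}}{\theta},\qquad D_{t+1}:=\max\{0,D_t-\xi_t\},\qquad\psi_{t+1}:=(1+u_t)\psi_t .$$
6. Increase $t$ by one and return to step 2.

Figure 1: Simulated reinforcement. The true costs are never read.

---

The number $b_t$ exists. The sum in step 3 is continuous in $b_t$ and is at least one at $b_t=0$. As $b_t\to\infty$, it tends to $\mu_t\{x:\tilde R_t+x>r\}$. If this limit is less than one, the intermediate value theorem applies. Otherwise $b_t=0$ works.

### 5.2 CORRECTNESS

**Theorem 3** *Let $r>0$, $\alpha\in(0,1)$ and $\rho>1$, and let $\sigma$ be any policy with $P(R^\sigma>r)\le\alpha$. Then the algorithm of figure 1 satisfies*

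$$P(R\ge\rho r)\le\Big(\Theta+2+\ln\frac1\alpha\Big)\,\alpha^{1/\Theta}.$$

*The same bound is met by a deterministic signal-blind policy.*

*Proof.* Fix a horizon $T$. Let $\mathcal G$ be the *simulated history* of the first $T$ episodes, consisting of the states, actions and simulated costs. The true costs influence none of these. Given $\mathcal G$, the variables $X_0,\dots,X_{T-1}$ are therefore independent, with distributions $\mu_0,\dots,\mu_{T-1}$.

*Part 1: The margin.* Put $Z_t:=\psi_t-D_t/\lambda_t$. Step 5 gives

$$\xi_t=\theta u_t+D_t-D_{t+1}. \tag{7}$$

Either $D_{t+1}=0$ or $\lambda_{t+1}=\lambda_t$. Dividing (7) by $\lambda_t$ thus yields $\xi_t/\lambda_t=Z_{t+1}-Z_t$.

If $\tilde R_t\le r$, then step 3 gives $\xi_s/\lambda_s\le\tilde X_s-b_s$ for all $s<t$. Since $Z_0=\delta$,

$$\tilde R_t\le r\quad\Longrightarrow\quad Z_t+\sum_{s<t}b_s\le\delta+\tilde R_t\le\rho r. \tag{8}$$

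The margin grows in episode $t$ only if $\xi_t>D_t\ge0$. In that case $\tilde R_{t+1}\le r$ and $D_{t+1}=0$, so (8) gives $\psi_{t+1}=Z_{t+1}\le\rho r$. Hence $\psi_t$ is nondecreasing and stays in $[\delta,\rho r]$.

Because $\xi_t\le\theta+D_t$, we have $0\le u_t\le1$. For $x\ge1$ and $0\le u\le1$, concavity gives

$$g((1+u)x)\ge(1-u)g(x)+u\,g(2x)=g(x)+u .$$

Apply this with $x=\psi_t/\delta$ and sum over $t$. On every path,

$$\sum_{t<T}u_t\le g(\psi_T/\delta)\le g\Big(\frac{\rho}{\rho-1}\Big)=\Theta-1. \tag{9}$$

*Part 2: Three rare events.* The probability of a simulated history equals its probability as a true history under $\sigma$, multiplied by $\exp\sum_{t<T}\xi_t$. By (7) and (9),

$$\sum_{t<T}\xi_t=\theta\sum_{t<T}u_t-D_T\le\theta(\Theta-1).$$

Hence the event $E_1:=\{\tilde R_T>r\}$ satisfies

$$P(E_1)\le e^{\theta(\Theta-1)}\alpha=\beta .$$

Let $O_t:=\{x:\tilde R_t\le r<\tilde R_t+x\}$, and let $E_2$ be the event that $X_t\in O_t$ for some $t<T$. Since $f_t=1$ on $O_t$, the true and simulated costs fall into $O_t$ with the same probability. The events $\{\tilde X_t\in O_t\}$ are disjoint, and their union is $E_1$. Thus

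$$P(E_2)\le\sum_{t<T}P(\tilde X_t\in O_t)=P(E_1)\le\beta .$$

Let $H_t:=\{x:\tilde R_t+x\le r,\ \lambda_t(x-b_t)>\theta+D_t\}$, and let $E_3$ be the event that $X_t\in H_t$ for some $t<T$. On $H_t$ we have $f_t=e^{\theta+D_t}\ge1/\beta$. Moreover, $\tilde X_t\in H_t$ implies $u_t=1$. By (9),

$$P(E_3)\le\beta\sum_{t<T}P(\tilde X_t\in H_t)\le\beta(\Theta-1).$$

*Part 3: The true costs.* Define

$$Y:=\sum_{t<T}\frac{\ln f_t(X_t)}{\lambda_t}.$$

Outside $E_1\cup E_2\cup E_3$, we have $\ln f_t(X_t)=\lambda_t(X_t-b_t)$ for all $t<T$. There (8) gives

$$R_T=Y+\sum_{t<T}b_t\le\rho r+Y-Z_T. \tag{10}$$

All the quantities $f_t$, $\lambda_t$, $D_T$ and $Z_T$ are determined by $\mathcal G$, and $0<\lambda_T\le\lambda_t$. Conditional independence and Jensen's inequality give

$$\mathrm E\big(e^{\lambda_TY}\mid\mathcal G\big)=\prod_{t<T}\sum_xf_t(x)^{\lambda_T/\lambda_t}\mu_t(x)\le1 .$$

Since $\lambda_TZ_T=\theta-D_T$, Markov's inequality yields, for every $\eta>0$,

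$$P(Y\ge Z_T-\eta)\le\beta\,e^{\lambda_0\eta}\,\mathrm E\big(e^{D_T}\big). \tag{11}$$

To bound the last expectation, note that

$$e^{D_{t+1}}\le e^{D_t-\xi_t}+\theta u_t .$$

This is an equality if $\xi_t\le D_t$. Otherwise it is the inequality $1\le e^{-z}+z$ for $z=\xi_t-D_t$. Given everything before the draw in step 4, the mean of $e^{-\xi_t}$ is $\sum_xf_t(x)^{-1}f_t(x)\mu_t(x)=1$. Taking expectations, summing over $t$ and using (9), we obtain

$$\mathrm E\big(e^{D_T}\big)\le1+\theta(\Theta-1)\le1+\ln(1/\alpha). \tag{12}$$

*Part 4: Conclusion.* Part 2 and (10)–(12) show that

$$P(R_T\ge\rho r-\eta)\le\beta\Big(\Theta+1+e^{\lambda_0\eta}\big(1+\ln(1/\alpha)\big)\Big).$$

The events on the left increase with $T$, and their union contains $\{R\ge\rho r\}$. Letting $T\to\infty$ and then $\eta\to0$ proves the bound.

Finally, generate all random choices of $\sigma$ and of step 4 from a sequence of independent uniform numbers. For each fixed sequence, the algorithm is a deterministic signal-blind policy. The bound holds on average over these sequences, so it holds for at least one. ∎

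*Proof of theorem 1(a).* By theorem 3, every nonnegative $\kappa<1/\Theta(\rho)$ is attainable.

Suppose that $\rho/(\rho-1)=y=2^k(1+1/m)$. Then $\Theta(\rho)=k+1+1/m$. Use example 1 with $r=y-1$, so that $\rho r=y$. Letting $p\to0$ in (1) and (2) gives $\kappa_{\rm blind}(\rho)\le1/\Theta(\rho)$.

For general $\rho$, write $\rho/(\rho-1)=2^k(1+z)$ with an integer $k\ge0$ and $0<z\le1$. Then $\Theta(\rho)=k+1+z$. The integer $m:=\lceil1/z\rceil$ satisfies $z-\frac12\le1/m\le z$. Define $\rho'$ by $\rho'/(\rho'-1)=2^k(1+1/m)$. Since $\rho'\ge\rho$,

$$\frac1{\kappa_{\rm blind}(\rho)}\ge\frac1{\kappa_{\rm blind}(\rho')}=k+1+\frac1m\ge\Theta(\rho)-\frac12 .\qquad∎$$

### 5.3 COMPARISON OF THE CLASSES

Theorem 1 gives the following exact risk exponents.

| Budget factor $\rho$ | 3 | 2 | 4/3 | 8/7 | 1024/1023 |
|---|---|---|---|---|---|
| stationary | 0 | 0 | 0 | 0 | 0 |
| Markov | 2/3 | 1/2 | 1/4 | 1/8 | 1/1024 |
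| signal-blind | 2/3 | 1/2 | 1/3 | 1/4 | 1/11 |

At integer factors, remembering states and actions does not improve the exponent. For $\rho=1+\epsilon$ with $\epsilon\to0$, it raises the exponent from about $\epsilon$ to about $1/\log_2(1/\epsilon)$.

If transitions are deterministic, a deterministic signal-blind policy is a fixed sequence of actions. Consider, for example, routing in a finite acyclic network with independent travel times in $C$. Suppose that a traveller who adapts the route to the elapsed time misses a deadline $r$ with probability at most $\alpha$. Then some route chosen in advance takes time at least $\rho r$ with at most the probability stated in theorem 3. Example 1 is such a network, so theorem 1(a) also holds for this special case.

## 6 RELATED WORK

The model, the signal-blind policies and the α-value criterion are taken from Heger (1994), whose algorithms treat $\alpha=0$. He uses the St. Petersburg paradox as an argument against the expected value. Policy $\sigma$ in example 1 is the classical doubling system of gamblers.

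Threshold probabilities and quantiles can be optimized by adding a remaining budget or a risk level to the state (White, 1993; Li, Zhong & Brandeau, 2022; Hau, Delage, Ghavamzadeh & Petrik, 2023). It is known that smaller classes of policies can be strictly worse. Gilbert, Weng & Xu (2017) give an example for quantiles and deterministic stationary policies. Mannor & Tsitsiklis (2011) compare policies with and without the accumulated reward under mean-variance criteria, and theirs is the closest earlier question known to us. These comparisons establish strict inferiority, whereas theorem 1 bounds the loss over all MDPs.

Dynamic Programming for exponential utility is due to Howard & Matheson (1972); see Chung & Sobel (1987) for the discounted case. Moldovan & Abbeel (2012), Hau, Petrik & Ghavamzadeh (2023) and Marthe, Bounan, Garivier & Vernade (2025) use it to optimize Chernoff bounds. Marthe et al. note the lack of approximation schemes for threshold probabilities, and they observe experimentally a gap between their Markov policies and the optimum. A Chernoff bound certifies the risk of the chosen policy but does not relate it to the least possible risk. The cut-off in (3) provides that relation.

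Several ideas in section 5 come from other fields. The comparison of adaptive and non-adaptive policies follows Dean, Goemans & Vondrák (2008). Running an adaptive policy on independent samples is used by Gupta, Nagarajan & Singla (2017) to compare expected values, and it is a form of decoupling (de la Peña & Giné, 1999). Exponential tilting is standard in large deviation theory. The multiplicative growth of $\psi_t$ is modelled on threshold rules for one-way trading and online knapsack problems (El-Yaniv, Fiat, Karp & Turpin, 2001; Zhou, Chakrabarty & Lukose, 2008), with log-likelihood as the scarce resource. We know of no earlier determination of the exponents in theorem 1(a) and (b).

## 7 CONCLUSIONS AND FUTURE WORK

Under the α-value criterion, the time, the past states and the past costs each have a value that the expected value and minimax criteria do not reveal. With nonnegative costs and a budget enlarged by the factor $1+\epsilon$, the worst-case risk exponent is zero for stationary policies and exactly $\epsilon/(1+\epsilon)$ for Markov policies. For signal-blind policies it is asymptotic to $1/\log_2(1/\epsilon)$ as $\epsilon\to0$.

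We have not determined the exact signal-blind exponent between the factors listed in theorem 1(a), nor whether the factor $\ln(1/\alpha)$ in theorem 3 is necessary. Both constructions assume a known model, and the second also needs a good policy to imitate. Learning algorithms with the same guarantees remain to be developed.
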